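# Identifying cluster processes with repulsive Markov parents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a spatial cluster process only the offspring are observed. If the parents are Poisson, the offspring determine neither the parent intensity, nor the cluster size distribution, nor the amount of background noise. We show that repulsion removes this ambiguity. Let the parents form a stationary pairwise interaction process of any activity, whose unknown interaction is repulsive, of finite range, and strictly repulsive at short distances. Give each parent a random number of daughters, possibly zero, with positive finite mean. Scatter them independently according to a distribution whose characteristic function is non-zero almost everywhere, and add Poisson noise. Within this class, the distribution of the observed pattern determines the activity, the interaction function, the cluster size distribution, the noise intensity and, up to translation, the scatter distribution. In particular, these parameters are identifiable after thinning, displacement and contamination of unknown extent. The same conclusion holds for dependent siblings if the clusters are bounded, non-empty and satisfy a domination condition. Examples on the line show that the last two conditions cannot be dropped.

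## 1. Introduction

Many spatial patterns are generated by another pattern that nobody has seen. Seedlings grow around stumps whose positions were not recorded [20]. A survey misses some of its objects, misplaces others, and reports a few that do not exist [16]. Both situations are described by an independent cluster process: each point of a hidden parent pattern is replaced by a random, possibly empty, set of daughters, and noise is added.

Van Lieshout and Baddeley [12] treat the recovery of the parents as an interpolation problem. They give the parents a repulsive Markov prior, sample from the posterior, and estimate the cluster parameters by maximum likelihood. The prior serves as regularisation and its parameters are held fixed. They also make two remarks on what can be learnt from data. For Poisson parents, the cluster distribution can be reconstructed if the parents are observed together with the daughters (cf. [17]). Thinning models, on the other hand, cannot be identified unless something further is assumed. This raises the question whether the repulsion in their own model is such an assumption. Do the daughters alone determine both the clustering and the inhibition between clusters?

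There are grounds for doubt. Different mechanisms can produce the same point process [4], and even parametric Poisson cluster models can be hard to identify in practice [2]. Models with repulsive parents have been fitted in parametric form [13, 23], and their Markov properties are studied in [3]. Identifiability under thinning and displacement is examined in [5] for Poisson processes, using spatial variation of the intensity. Outside point process theory, dependence in a signal is known to permit deconvolution with unknown noise [7, 8]. There, however, it is known which observation belongs to which hidden variable, and none is missing or spurious. We know of no nonparametric result for unlabelled clusters with interacting parents.

We answer the question for stationary, repulsive, finite range pairwise interaction processes that are strictly repulsive at short distances. No restriction is placed on the activity and no mixing is assumed. Theorem 1 covers independently scattered daughters, with any size distribution of positive finite mean and any scatter distribution whose characteristic function is non-zero almost everywhere. Even the intensity of childless parents is then determined. Theorem 2 covers dependent siblings in bounded, non-empty clusters that satisfy a domination condition.

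The proofs move the generating functional to a point where the parents have activity zero, since there it is explicit. The main difficulty is that two competing models need not reach that point together, and a model with empty clusters need not reach it at all. We use the sign properties of the Mayer series [9, 21] and the behaviour of repulsive gases at negative activity [1, 22]. The dominance of stretched chains is familiar from Ornstein–Zernike theory. Recovering a filter from third order cumulants is a device from time series [14], and our use of pairs of siblings is in the spirit of Kotlarski's lemma [11].

The results are stated in section 2, and section 3 collects the tools. Theorem 1 is proved in sections 4 and 5, and Theorem 2 in section 6.

## 2. Formulation and notation

### 2.1 Markov parents

Let $\gamma:\mathbb R^d\to[0,1]$, $d\ge1$, be even, measurable and equal to 1 outside a ball of radius $R$. Write $h=1-\gamma$ and $\gamma_x=\gamma(\cdot-x)$. For a point process $X$ put $\Lambda(x)=\prod_{y\in X}\gamma(x-y)$. Then $X$ is a pairwise interaction process with *activity* $\beta>0$ if

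$$E\sum_{x\in X}f(x,X\setminus\{x\})=\beta\int E[f(x,X)\Lambda(x)]\,dx \tag{2.1}$$

for all measurable $f\ge0$ [18]. The parents may be any stationary solution of (2.1).

Throughout we assume one of two alternatives. Either $h=0$, so that $X$ is Poisson, or $h\ge c>0$ near the origin, in which case $X$ is called *strictly repulsive*. The hard core and Strauss processes are strictly repulsive. Functions that are equal almost everywhere are identified.

### 2.2 Independent cluster processes

Replace each parent $x$ by $x+C_x$, where the $C_x$ are i.i.d. finite point processes, independent of $X$, whose size $N$ satisfies $0<EN<\infty$. Add an independent Poisson process of intensity $\epsilon\ge0$. The superposition, counted with multiplicities, is the observed pattern $Y$. We consider two classes of cluster distributions.

**(I) Independent siblings.** Given $N$, the daughters are i.i.d. with distribution $q$, and $\hat q(\xi)=\int e^{i\xi\cdot y}q(dy)$ is non-zero for almost every $\xi$. We write $g(t)=Et^N$.

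**(II) Dependent siblings.** The clusters lie in a fixed ball, $N\ge1$ and $P(N=1)>0$. If $q_m$ is the joint distribution of the randomly ordered daughters given $N=m$, and $q=q_1$, then $q_m\le C_m q^{\otimes m}$ for some constants $C_m$.

The condition on $\hat q$ in (I) holds if $q$ has an exponential moment or is infinitely divisible. Thus class (I) contains the Matérn, Thomas and Cauchy clusters. The case $N\le1$ is independent thinning followed by displacement.

### 2.3 Problem statement and results

A deterministic translation of the clusters does not change the distribution of $Y$. We therefore say that two models *agree* if they have the same $\beta$, $\gamma$ and $\epsilon$, and their cluster distributions differ by a translation.

For Poisson parents there are further ambiguities. One may double $\beta$ and delete each cluster with probability $1/2$, or count the clusters of size one as noise.

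**Theorem 1** *Consider two models of class (I), at least one of which has strictly repulsive parents. If their observed patterns have the same distribution, the models agree.*

**Theorem 2** *The same holds for two models of class (II), at least one of which has strictly repulsive parents.*

The theorems identify the conditional intensity of $X$. They identify its distribution whenever (2.1) has only one stationary solution. Moreover, one realisation suffices to tell two models apart.

**Corollary** *Consider two models of the same class, at least one with strictly repulsive parents. If they do not agree, the distributions of their observed patterns are mutually singular.*

**Proof:** Almost all ergodic components of $X$ satisfy (2.1) with the same $\beta$ and $\gamma$ [19], and ergodic parents produce an ergodic $Y$ [6, section 12.3]. By the theorems, the ergodic decompositions of the two observed patterns are carried by disjoint sets. □

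## 3. Generating functionals

### 3.1 Positive and negative activities

Let $X$ satisfy (2.1) with activity $b>0$. For $z-b$ and $s$ in $L^1(\mathbb R^d)$ put

$$F[z]=E\prod_{x\in X}\frac{z(x)}b,\qquad Z[s]=\sum_{n\ge0}\frac1{n!}\int s^{\otimes n}\prod_{i<j}\gamma(x_i-x_j).$$

Expanding over the subsets of $X$ and iterating (2.1) gives

$$F[z+s]=E\Big[Z[s\Lambda]\prod_{x\in X}\frac{z(x)}b\Big]. \tag{3.1}$$

In particular $F[b+s]=\sum_n\frac1{n!}\int s^{\otimes n}y_n$ is entire, where

$$y_n(x_1,\dots,x_n)=\prod_{i<j}\gamma(x_i-x_j)\;E\prod_i\Lambda(x_i)\in[0,1]. \tag{3.2}$$

The product densities of $X$ are $b^ny_n$. We write $\ell=y_1\in(0,1]$ and use $\partial_x$ for the functional derivative, so that $\partial_xZ[s]=Z[\gamma_xs]$.

The Mayer series is $\log Z[s]=\sum_{n\ge1}\frac1{n!}\int s^{\otimes n}u_n$. Here $u_n$ is the sum, over connected graphs on $n$ vertices, of the product of $-h(x_i-x_j)$ over the edges. Masses $\|\cdot\|$ and Fourier transforms of translation invariant measures on $(\mathbb R^d)^n$ are taken with one point fixed at the origin, so their frequencies sum to zero. By Groeneveld's theorem [9], [21, Theorem 4.5.3],

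$$(-1)^{n-1}u_n\ge0, \tag{3.3}$$

and the series $\omega(a)=\sum_n a^n\|u_n\|/n!$ has radius of convergence $a_*$ with $1/(e\|h\|_1)\le a_*\le1/\|h\|_1$.

For $0\le a<a_*$ and integrable $s$ with $\|s\|_\infty<a_*-a$, define

$$c_n=\sum_{j\ge0}\frac{(-a)^j}{j!}\int u_{n+j}\,dx_{n+1}\cdots dx_{n+j},\qquad F[-a+s]=\exp\sum_{n\ge1}\frac1{n!}\int s^{\otimes n}c_n, \tag{3.4}$$

and set $\ell=c_1=\omega'(a)$. All terms of $c_n$ have sign $(-1)^{n-1}$. Since $u_n$ vanishes on configurations of diameter above $(n-1)R$, each $c_n$ has an exponential moment. For $a=0$ we have $F=Z$ and $c_n=u_n$.

We call each of the functionals $F$ above a *state*, of activity $b$ or $-a$ respectively.

**Lemma 1**

*(i) Let $F$ have activity $b>0$, and let $z\ge-a$ with $0\le a<a_*$. Then $\partial_xF[z]\ge0$ and $F[z]\ge\exp(-\omega'(a)\|z-b\|_1)$.*

*(ii) Let $(s_\tau)$ be a continuous path of non-negative functions in $L^1$, starting at 0, along which $Z[-s_\tau]\ne0$. Then $-\log Z[-s_\tau]=\sum_n\frac1{n!}\int s_\tau^{\otimes n}|u_n|<\infty$ along the path.*

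**Proof:** (i) For $-a\le s\le0$ the Mayer series gives $0<\partial_xZ[s]\le\omega'(a)Z[s]$. Apply (3.1) to the decomposition $z=z_+-z_-$ to obtain $0\le\partial_xF[z]\le\omega'(a)F[z]$. Then integrate along the segment from $b$ to $z$.

(ii) This is the argument of [22]. The series converges at $s_\tau$ only if $Z[\zeta s_\tau]$ has no zeros in $|\zeta|\le1$. Conversely, absence of such zeros implies convergence, and is an open condition in $\tau$. The set of $\tau$ with convergence is also closed, by Fatou's lemma and the assumption $Z[-s_\tau]\ne0$. □

### 3.2 Changing the activity

Write $q\phi(x)=\int\phi(x+y)q(dy)$. For a model of class (I) and integrable $\phi$ with values in $[-1,0]$,

$$E\prod_{y\in Y}(1+\phi(y))=e^{\epsilon\int\phi}F[\beta g(1+q\phi)].$$

We say that two models *match at* $t$ if there are states $F_i$ of activity $\beta_ig_i(t)$ such that

$$e^{\epsilon_1\int\phi}F_1[\beta_1g_1(t+q_1\phi)]=e^{\epsilon_2\int\phi}F_2[\beta_2g_2(t+q_2\phi)] \tag{3.5}$$

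for all integrable $\phi$ of small supremum norm. In sections 3–5, subscripts on $q$ label the model. If both $g_i$ are entire and both activities are non-negative, (3.5) extends analytically to all $\phi\in L^1\cap L^\infty$.

**Lemma 2** *Suppose the two observed patterns have the same distribution.*

*(i) The models match at every $t\in(0,1)$. If the $g_i$ are entire, they match at every $t<1$ such that $g_1,g_2\ge0$ on $[t,1]$.*

*(ii) Let the $g_i$ be entire, and let the models match at $t_0$, where $g_1(t_0)=0<g_2(t_0)$. If $-a_{*1}<\beta_1g_1\le0\le g_2$ on $[t,t_0]$, they match at $t$.*

**Proof:** In case (i) put $t_0=1$. Let $K_n$ be the ball of radius $n$ about the origin. By continuity we may take $\phi$ compactly supported. In the identity at $t_0$ insert $(t-t_0)1_{K_n}+\phi(\cdot-v)$, divide by the same identity with $\phi=0$, and average over $v\in K_{n/2}$.

Apart from the factor $e^{\epsilon\int\phi}$, each side is an average of ratios $F[z_n+s_n]/F[z_n]$, where

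$$z_n=\beta g\big(t_0+(t-t_0)q1_{K_n}\big).$$

As seen from $v$, and uniformly in $v$, the function $z_n$ tends to $\beta g(t)$ locally uniformly. Likewise $s_n$ tends in $L^1$ to $s=\beta g(t+q\phi)-\beta g(t)$.

If $F$ has activity $b>0$, then by (3.1) the ratio is the expectation of $Z[s_n\Lambda]$ under the distribution of $X$ reweighted by $\prod z_n(x)/b$. That distribution satisfies (2.1) with activity $z_n(x)$. On a bounded set, its density with respect to a unit rate Poisson process is at most $C^{m+1}$ on configurations of $m$ points. Hence the averaged distributions converge along a subsequence on all bounded local functions. The limit is stationary and satisfies (2.1) with activity $\beta g(t)$; it is empty if this is zero. Since $Z[s\Lambda]$ is a uniform limit of bounded local functions, the averaged ratio converges to the value of the limiting state.

For model 1 in case (ii), $F=Z$. The logarithm of the ratio then converges to the series in (3.4) by dominated convergence. □

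The first order terms of (3.5) give

$$\epsilon_1+\beta_1g_1'(t)\ell_1=\epsilon_2+\beta_2g_2'(t)\ell_2. \tag{3.6}$$

If neither activity is positive, we may take logarithms and compare terms of order $n\ge2$. This gives

$$\hat U_{1,n}(\xi)\prod_j\hat q_1(\xi_j)=\hat U_{2,n}(\xi)\prod_j\hat q_2(\xi_j), \tag{3.7}$$

where

$$\hat U_n(\xi)=\sum_\pi\hat c_{|\pi|}\big((\xi_J)_{J\in\pi}\big)\prod_{J\in\pi}\beta g^{(|J|)}(t).$$

Here $\pi$ ranges over the partitions of $\{1,\dots,n\}$ and $\xi_J=\sum_{j\in J}\xi_j$. Thus $U_n$ is $(\beta g'(t))^nc_n$ plus measures carried by the diagonals.

### 3.3 Stretched configurations

Let the parents be strictly repulsive. For a unit vector $e$ put

$$M(\lambda)=\int e^{\lambda e\cdot x}h(x)\,dx,$$

and let $H(e)>0$ be the support function of the support of $h(x)dx$. Then $\lambda^{-1}\log M(\lambda)\to H(e)$ as $\lambda\to\infty$. For almost every $e$ the convex function $H$ is differentiable at $e$. The probability density $e^{\lambda e\cdot x}h(x)/M(\lambda)$ then concentrates at $v=\nabla H(e)$.

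**Lemma 3** *For such $e$, $n\ge1$ and real $k_0,\dots,k_n$ with sum zero,*

$$\frac{\hat u_{n+1}(k_0+i\lambda e,k_1,\dots,k_{n-1},k_n-i\lambda e)}{(-M(\lambda))^n}\longrightarrow\sum_\sigma\exp\Big(i\sum_jj\,k_{\sigma(j)}\cdot v\Big),$$

*where $\sigma$ ranges over the permutations of $\{0,\dots,n\}$ that fix $0$ and $n$.*

**Proof:** Suppose a connected graph contains a path from $0$ to $n$ with fewer than $n$ edges. Extend that path to a spanning tree and bound the other edges by 1. The graph then contributes $O(M^{n-1})$, and $M\to\infty$. Every other connected graph is a path from $0$ to $n$ through all vertices. Its integral factorises over the increments, each of which concentrates at $v$. □

## 4. Thinning and displacement

In this section we prove Theorem 1 when one of the models, called A, has $N\le1$. Thus $g_A(t)=1-p+pt$ with $0<p\le1$. The other model, B, is arbitrary in class (I).

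### 4.1 Preliminary reductions

Fix a non-zero bounded integrable $\phi\ge0$, and integrate $\phi^{\otimes n}$ against the $n$th factorial moment measure of $Y$. In model A the result is at most $((\epsilon_A+\beta_Ap)\int\phi)^n$. In model B it is at least $\beta_B\ell_Bg_B^{(n)}(1)\int(q_B\phi)^n$. Hence $g_B^{(n)}(1)\le C^n$, and $g_B$ is entire.

Next, a strictly repulsive model with entire $g$ cannot produce a Poisson pattern. To see this, apply Lemma 2(i) with pure noise on the other side of (3.5). By (3.6), $\beta g'(t)\ell$ equals a positive constant as long as $g\ge0$ on $[t,1]$. Since $\ell\le1$, the function $g$ reaches zero at some $t$, with $g'(t)>0$. There the second order term gives $\beta g''(t)=(\beta g'(t))^2\hat h(\xi)$ near $\xi=0$. As $\hat h$ is entire and vanishes at real infinity, $h=0$, a contradiction.

Consequently A is strictly repulsive, for otherwise $Y$ and both parent processes would be Poisson. For $n$ points in a fixed bounded set, strict repulsion gives $\prod\gamma_A(x_i-x_j)\le C^ne^{-c'n^2}$. Moreover $F[b+s_1+s_2]\le Z[s_1]\exp\int s_2$ for $s_1,s_2\ge0$, by (3.2). Splitting $q_A\phi$ into a compactly supported part and a part with small integral, we obtain

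$$\log E\prod_{y\in Y}(1+\tau\phi(y))=\tau\epsilon_A\int\phi+o(\tau),\qquad\tau\to\infty.$$

In model B the left hand side is at least $\tau\epsilon_B\int\phi$, so

$$\epsilon_A\ge\epsilon_B. \tag{4.1}$$

If B had Poisson parents, the left hand side would be at least $\frac12\beta_Bg_B''(1)\tau^2\int(q_B\phi)^2$. This would force $g_B$ to be linear and $Y$ to be Poisson. So both models are strictly repulsive.

Finally, (3.6) and (4.1) show that both $g_A'$ and $g_B'$ are positive at every point where the models match.

### 4.2 A common zero

Let $t_0\le0$ be the largest real zero of $g_Ag_B$. The models match at $t_0$ by Lemma 2(i).

**Lemma 4** *Both $g_A$ and $g_B$ vanish at $t_0$.*

**Proof:** Suppose not, and number the models so that $g_1(t_0)=0<g_2(t_0)$.

*Step 1: the models also match at a zero of $g_2$.* Put $a(t)=-\beta_1g_1(t)$. Let $I=(t_-,t_0]$ be the maximal interval on which $a\ge0$ and $\beta_2g_2>-a_{*2}$. It is non-degenerate because $g_1'(t_0)>0$.

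For $t\in I$ insert $\phi=(t-t_0)1_{K_n}$ in (3.5) at $t_0$, and write $a_{n,t}=a(t_0+q_1\phi)$. By Lemma 1(i) the side of model 2 is positive. Lemma 1(ii) therefore applies to model 1 and gives

$$\sum_j\frac1{j!}\int a_{n,t}^{\otimes j}|u_j|=(\epsilon_2-\epsilon_1)(t_0-t)|K_n|-\log F_2[\beta_2g_2(t_0+q_2\phi)]\le C_t|K_n|. \tag{4.2}$$

Since $\|q_11_{K_n}-1_{K_n}\|_1=o(|K_n|)$, the $j$th term divided by $|K_n|$ tends to $a(t)^j\|u_j\|/j!$. By Fatou's lemma $\omega(a(t))<\infty$. Hence $a\le a_{*1}$ on $I$.

We claim that $a$ is strictly decreasing on $I$. This is clear if model 1 is A. If model 2 is A, the middle expression in (4.2) is non-increasing in $t$, by (4.1) and Lemma 1(i). Let $\bar a$ be the maximum of $a$ on $[t,t_0]$. The normalised $j$th term is at most $C\bar a^{\,j}\|u_j\|/j!$, and $\omega(\bar a)<\infty$. So the normalised sum converges to $\omega(a(t))$. Therefore $a$ is non-increasing, and strictly decreasing because it is analytic and non-constant.

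In both cases $t_-$ is finite, since $g_A$ is linear and $a_{*1},a_{*2}<\infty$. As $a(t_-)>0$, the interval must end because $\beta_2g_2(t_-)=-a_{*2}$. So the largest zero $t_1$ of $g_2$ lies in the interior of $I$, and $a:=a(t_1)$ lies in $(0,a_{*1})$. By Lemma 2(ii) the models match at $t_1$, with activities $-a$ and $0$.

*Step 2: the ratio $r=\hat q_2/\hat q_1$ is analytic near the origin.* Use (3.7) at $t_1$. The functions $\hat U_{2,n}$ are entire, and the $\hat U_{1,n}$ are analytic near 0. In model A we have $\hat U_3(0)=(\beta_Ap)^3\|c_3\|>0$, and the two models share this value. Hence

$$\log r(\xi)+\log r(\eta)+\log r(-\xi-\eta)$$

is analytic near $(0,0)$. Integrating over $\eta$ against a smooth bump shows that $\log r$ is smooth. Differentiating in $\eta$ at 0 then shows that its gradient is analytic. So $r$ extends holomorphically to a complex ball $|\xi|<\delta$.

*Step 3: contradiction.* By (3.7), every $\hat U_{1,n}$ extends holomorphically to $\max_j|\xi_j|<\delta$, with $\delta$ independent of $n$.

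Multiply $U_{1,n}$ by $P=\prod_{i<j}|x_i-x_j|^2$. This differentiates the transform and removes the diagonal terms. What remains is a non-zero multiple of $P|c_n|$, since $g_1'(t_1)>0$.

Take $n=2m$ and restrict the transform to the multiples of $(-e,\dots,-e,e,\dots,e)$, with $m$ entries of each sign. If the characteristic function of a finite positive measure on the line extends holomorphically to a disc of radius $\delta$ about 0, its Laplace transform is finite on $(-\delta,\delta)$ [15, Theorem 7.1.1]. Hence, for every $m$,

$$\int\exp\Big(\frac\delta2\sum_{i=1}^me\cdot(x_{m+i}-x_i)\Big)P\,|c_{2m}|<\infty. \tag{4.3}$$

All terms of (3.4) have the same sign, so we may bound (4.3) from below by discarding configurations. In the $j$th term, keep those that run through $x_1,\dots,x_m$, then through the $j$ additional points in any order, then through $x_{m+1},\dots,x_{2m}$, with every increment $w$ satisfying $e\cdot w>H(e)/2$.

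In such a configuration only consecutive points interact. Thus $|u_{2m+j}|$ is the product of $h$ over the increments, and $P$ is bounded away from zero. The $j!$ orders give disjoint sets. With $\eta_0=\int_{e\cdot w>H(e)/2}h>0$, the integral (4.3) is at least a positive multiple of

$$\sum_j\big(a\eta_0e^{\delta mH(e)/4}\big)^j.$$

This diverges for large $m$. □

### 4.3 Identification of the parameters

At $t_0$ both states have activity zero. Put $\alpha=\beta g'(t_0)>0$ in each model, and let $r=\hat q_B/\hat q_A$.

Let $k=(k_1,\dots,k_n)$ be small and real with sum zero. Eliminating $r(\xi)r(-\xi)$ between two instances of (3.7) gives

$$\hat U_{A,n+2}(\xi,k,-\xi)\,\hat U_{B,2}(\xi,-\xi)=\prod_jr(k_j)\;\hat U_{B,n+2}(\xi,k,-\xi)\,\hat U_{A,2}(\xi,-\xi).$$

Both sides are entire in $\xi$, so we may take $\xi=i\lambda e$. By Lemma 3 the partition into singletons dominates, and

$$\hat U_{n+2}(i\lambda e,k,-i\lambda e)=\alpha^{n+2}(-M)^{n+1}\big(S_n(k,v)+o(1)\big).$$

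Here $S_n$ is the sum in Lemma 3, which is close to $n!$ for small $k$.

The case $n=1$ gives

$$\alpha_AM_A(\lambda)/\alpha_BM_B(\lambda)\to1. \tag{4.4}$$

Thus $H_A=H_B$, and hence $v_A=v_B$. The case $n=3$ now gives $r(k_1)r(k_2)r(-k_1-k_2)=1$ for small $k_1,k_2$. Since $r$ is continuous and $r(-k)=\overline{r(k)}$, it follows that $r(k)=e^{iw\cdot k}$ near 0 for some real $w$. Translate $q_B$ so that $w=0$.

By (3.7) and analyticity, $U_{A,n}=U_{B,n}$ for all $n\ge2$. The atom of $U_n$ on the full diagonal is $\beta g^{(n)}(t_0)$, so $g_B$ is linear. It has the same zero as $g_A$, whence $g_A=g_B$. The case $n=2$ gives $\alpha_A^2h_A=\alpha_B^2h_B$. Together with (4.4) this yields $\alpha_A=\alpha_B$ and $h_A=h_B$. Hence $\beta_A=\beta_B$, and $\epsilon_A=\epsilon_B$ by (3.6).

It remains to compare the scatter distributions away from frequency zero. Since $\hat U_3\ne0$ on a dense set, (3.7) gives

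$$\hat q_A(\xi)\hat q_A(-\xi-\eta)=\hat q_B(\xi)\hat q_B(-\xi-\eta)$$

for all $\xi$ and all $\eta$ in a fixed ball about 0. If the two transforms are equal and non-zero at $\xi$, they are therefore equal on a ball of fixed radius about $\xi$. Their non-zeros are dense, so $q_A=q_B$. This proves Theorem 1 in the present case. □

## 5. Clusters with several daughters

Now let $P(N\ge2)>0$ in both models, and let model 1 be strictly repulsive. The generating functions need not have zeros. Instead we use pairs of siblings to mark the positions of their parents.

### 5.1 Pairs of siblings

Fix $t\in(0,1)$ and the states given by Lemma 2(i). All derivatives of $g$ at $t$ are finite and non-negative, and $g''(t)>0$.

Let $\psi_1,\dots,\psi_n\in L^1\cap L^\infty$ carry weights 1 or 2, where weight 2 is indicated by square brackets. For a bounded random variable $\zeta$ put

$$T(\psi_1,\dots,\psi_n;\zeta)=\sum_\pi\int\prod_{J\in\pi}\Big(\beta g^{(m_J)}(t)\prod_{j\in J}\psi_j(x_J)\Big)\prod_{\{J,J'\}}\gamma(x_J-x_{J'})\,E\Big[\zeta\prod_J\Lambda(x_J)\Big]dx,$$

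where $m_J$ is the total weight of block $J$. We omit $\zeta$ when it equals 1. If the $\phi_j$ have integral zero, the noise plays no role, and differentiating (3.5) gives

$$T_1(q_1\phi_1,\dots,q_1\phi_n)=T_2(q_2\phi_1,\dots,q_2\phi_n). \tag{5.1}$$

Call a sequence $(\psi_j)$ *diffuse* if $\|\psi_j\|_2$ is bounded and $\|\hat\psi_j\|_\infty\to0$.

**Lemma 5** *If $(\psi_j)$ is diffuse and the other arguments are fixed, then*

$$T(\dots,\psi_j,\bar\psi_j;\zeta)-T(\dots,[|\psi_j|^2];\zeta)\to0.$$

*The difference is bounded uniformly in $j$ and over all translates of $\psi_j$.*

**Proof:** The difference consists of the partitions that separate $\psi_j$ from $\bar\psi_j$. Fix the positions of the remaining blocks. The integral over the two distinguished positions is

$$\iint\gamma(x-y)\,(f\Lambda\psi_j)(x)\,\overline{(f'\Lambda\psi_j)(y)}\,dx\,dy.$$

Each of $f,f'$ is a constant plus a function in $L^2\cap L^\infty$, with norms bounded uniformly in the fixed positions. The integral is at most $\|f\Lambda\psi_j\|_*\|f'\Lambda\psi_j\|_*$ in modulus, where

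$$\|v\|_*^2=|\hat v(0)|^2+(2\pi)^{-d}\int|\hat h||\hat v|^2.$$

For the constant part, let $\sigma$ be the spectral measure of the uncentred stationary field $\Lambda$. It is finite, and

$$E\|\Lambda\psi_j\|_*^2=\int|\hat\psi_j|^2d\sigma+(2\pi)^{-d}\int|\hat\psi_j|^2\,(|\hat h|*\sigma).$$

This tends to zero because $|\hat h|*\sigma$ vanishes at infinity.

For $f\in L^2\cap L^\infty$, note that $\psi_j\to0$ weakly in $L^2$. So the transform of $f\Lambda\psi_j$ tends to zero pointwise while staying bounded in $L^2\cap L^\infty$. Since $\hat h$ vanishes at infinity, $\|f\Lambda\psi_j\|_*\to0$ boundedly. Dominated convergence completes the proof. □

Put $\kappa_i=\beta_ig_i''(t)\ell_i$ and $\theta=\kappa_1/\kappa_2$. The open set $O=\{\xi\ne0:\hat q_1\hat q_2\ne0\}$ has a null complement. If $\hat\psi\in C_c^\infty(O)$, Wiener's lemma gives $\phi\in L^1\cap L^\infty$ with integral zero and $q_1\phi=\psi$. The function $\psi'=q_2\phi$ satisfies $|\hat\psi'|=|r||\hat\psi|$, where $r=\hat q_2/\hat q_1$. When both sequences are diffuse, Lemma 5 and (5.1) give

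$$\theta\|\psi_j\|_2^2-\|\psi_j'\|_2^2\to0. \tag{5.2}$$

The set $\{|r|^2>2\theta\}$ has finite measure. Otherwise we could interchange the models and choose a diffuse sequence $\psi'_j$ of norm one with spectrum in that set, contradicting (5.2).

We can therefore choose a diffuse sequence with $\hat\psi_j\in C_c^\infty(O\cap\{|r|^2<3\theta\})$ and $|\psi_j|^2dx\to\delta_0$ weakly. Indeed, take $j^{-d/2}\chi(\xi/j)$ for a suitably normalised bump $\chi$, and cut it off smoothly on a set of bounded measure. Then $(\psi_j')$ is diffuse too. By (5.2), the measures $\nu_j=\theta^{-1}|\psi'_j|^2dx$ have mass tending to 1.

Along a subsequence, write $\nu_j=\nu_j'+\nu_j''$, where $\nu_j'$ converges weakly to a measure $\nu$ and the support of $\nu_j''$ moves off to infinity. Along a further subsequence, the fields $\int\Lambda_2(x+y)\nu_j''(dy)$ converge weak* in $L^\infty(dx\otimes P)$ to a field $\tilde\Lambda\ge0$. Its mean is $(1-\nu(\mathbb R^d))\ell_2$.

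Let $w\ge0$ be continuous with compact support. Insert the pair $\phi_j(\cdot-y),\bar\phi_j(\cdot-y)$ in (5.1), integrate against $w(y)dy$, and let $j\to\infty$. By Lemma 5 the pair becomes $[w]$ on the left. On the right it may be replaced by $\theta[w*\nu_j]$.

The part $w*\nu_j'$ converges to $w*\nu$. The escaping part $w*\nu_j''$ contributes nothing in the limit when it shares a block with another argument. When it forms a block by itself, it eventually does not interact with the other blocks. It then multiplies $\zeta$ by $\beta_2g_2''(t)\int w\tilde\Lambda$.

Treating $n$ pairs in this way, one after the other, we obtain

$$T_1([w_1],\dots,[w_n])=\theta^n\sum_{S\subseteq\{1,\dots,n\}}T_2\Big(([w_i*\nu])_{i\in S};\ \prod_{i\notin S}\beta_2g_2''(t)\!\int w_i\tilde\Lambda\Big). \tag{5.3}$$

The same identity holds with an additional argument $q_1\phi$ on the left and $q_2\phi$ on the right, where $\int\phi=0$.

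### 5.2 Identification of the parents

Both sides of (5.3) are integrals of $w_1\otimes\dots\otimes w_n$ against positive measures. Put $\rho_n=y_n/\ell^n$. The absolutely continuous part on the left has density $\kappa_1^n\rho_{1,n}$. On the right, keep only the term $S=\emptyset$, or only the partition into singletons for the full set $S$. Almost everywhere,

$$\rho_{1,n}(x)\ge\ell_2^{-n}E\prod_i\tilde\Lambda(x_i),\qquad\rho_{1,n}(x)\ge\int\rho_{2,n}(x+y)\,\nu^{\otimes n}(dy). \tag{5.4}$$

Let $D$ be a small ball. By strict repulsion, the average of $\rho_{1,n}$ over $D^n$ is at most

$$\ell_1^{-n}(1-c)^{n(n-1)/2}. \tag{5.5}$$

By the first inequality in (5.4) and Jensen's inequality, this average is at least $(1-\nu(\mathbb R^d))^n$. So $\nu$ is a probability measure.

If model 2 had Poisson parents, the second inequality would give $\rho_{1,n}\ge1$, contrary to (5.5). Thus both models are strictly repulsive. Interchanging them gives a probability measure $\nu^\circ$ for which the second inequality holds with the indices 1 and 2 exchanged.

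Let $f_m$ be the convolution of the uniform density on $D$ with the $m$th convolution power of $\nu*\nu^\circ$. Iterating the two inequalities shows that the average of $\rho_{1,n}$ over $D^n$ is at least

$$\int\rho_{1,n}f_m^{\otimes n}\ge1-\ell_1^{-n}\binom n2\|h_1\|_1\|f_m\|_\infty.$$

Here we used $\prod\gamma\ge1-\sum h$ and Jensen's inequality. The concentration function of a non-degenerate random walk tends to zero. So $\|f_m\|_\infty\to0$ unless $\nu*\nu^\circ$ is a point mass, and this would contradict (5.5).

Hence $\nu$ and $\nu^\circ$ are point masses, and $\rho_{1,n}=\rho_{2,n}$ for all $n$. Product densities bounded by $C^n$ determine a point process. Therefore one of the two processes, of activities $\beta_ig_i(t)$, is an independent thinning of the other.

Apply the result of section 4, without noise or displacement. It shows that the retention probability is 1, that $\gamma_1=\gamma_2$, and that $\beta_1g_1(t)=\beta_2g_2(t)$. In particular $F_1=F_2$. Since $t\in(0,1)$ was arbitrary, $\beta_1=\beta_2$ and $g_1=g_2$. Finally $\epsilon_1=\epsilon_2$ by (3.6).

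### 5.3 Identification of the scatter

Fix $t$ again, write $b=\beta g(t)$, and translate $q_2$ so that $\nu=\delta_0$. Let $\int\phi=0$ and $\psi=q_1\phi-q_2\phi$. The extended form of (5.3) now reads $T([w_1],\dots,[w_n],\psi)=0$. With $\eta=g'''(t)/g''(t)$, its absolutely continuous part gives

$$\eta\sum_i\psi(x_i)\,y_n(x_1,\dots,x_n)+\beta g'(t)\int\psi(x)\,y_{n+1}(x,x_1,\dots,x_n)\,dx=0.$$

Integrate against $s^{\otimes n}/n!$ and sum over $n$. For every $s\in L^1\cap L^\infty$,

$$\int\psi(x)\big(\eta s(x)+\beta g'(t)\big)\,\partial_xF[b+s]\,dx=0.$$

Choose $b+s=z+b1_{K_m^c}$ with $z$ bounded and compactly supported. Divide by $F[b1_{K_m^c}]$ and let $m\to\infty$. By (3.1) and dominated convergence,

$$\int\psi(x)\big(\eta z(x)+\eta'\big)Z[\gamma_xz]\,dx=0,\qquad\eta'=\beta g'(t)-\eta b.$$

Since $\int\psi=0$, the term linear in $z$ says that $\eta\psi=\eta'\,h*\psi$. The constants $\eta,\eta'$ are not both zero, and $\hat h$ is entire and non-constant. So $\eta-\eta'\hat h$ is non-zero almost everywhere, and $\psi=0$. As $\phi$ was arbitrary, $q_1=q_2$. This completes the proof of Theorem 1. □

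## 6. Dependent siblings

### 6.1 Proof of Theorem 2

In each model put $Q_m=m!\,\beta P(N=m)\,q_m$, so that $Q_1=\alpha q$ with $\alpha=\beta P(N=1)$. For a signed measure $\mu$ on $(\mathbb R^d)^m$ and a test function $\phi$, write

$$\langle\mu\rangle_x=\frac1{m!}\int\prod_i\phi(x+y_i)\,\mu(dy).$$

Take $0\le\phi\le1$ with compact support. Divide the generating functional of $Y$ at $1_{K_n^c}+\phi$ by its value at $1_{K_n^c}$. Because the clusters are bounded and non-empty, (3.1) shows that for large $n$ the ratio equals $e^{\epsilon\int\phi}Z[\sum_m\langle Q_m\rangle_\cdot]$.

Hence the two models have the same value of $\epsilon+\alpha$. For $n\ge2$ they also share the entire functions

$$\hat W_n(\xi)=\sum_\pi\hat u_{|\pi|}\big((\xi_J)_{J\in\pi}\big)\prod_{J\in\pi}\hat Q_{|J|}\big((\xi_j)_{j\in J}\big).$$

Give the first and last frequencies imaginary parts $\lambda e$ and $-\lambda e$, and put $L_\pm=\int e^{\pm\lambda e\cdot y}q(dy)$. For strictly repulsive parents, domination and Lemma 3 show that a partition with $j$ blocks contributes $O(L_+L_-M^{j-1})$. In the notation of section 4.3,

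$$\hat W_{n+2}(i\lambda e,k,-i\lambda e)=\alpha^{n+2}L_+L_-(-M)^{n+1}\Big(S_n(k,v)\prod_j\hat q(k_j)+o(1)\Big). \tag{6.1}$$

The exponential growth rate of (6.1) is unbounded in $n$. For Poisson parents it would be bounded, since the clusters are. So both models are strictly repulsive.

As in section 4.3, the ratios of the cases $n=1,3$ to the case $n=0$ give (4.4). They also show that, after a translation, the two functions $\hat q$ agree near 0. Being entire, they agree everywhere. The case $n=0$ and (4.4) then show that the models have the same $\alpha$, and hence the same $\epsilon$.

Let $\check q$ be the reflection of $q$. The equality of the measures $W_2$, together with domination, shows that $(h_1-h_2)*q*\check q$ is supported within the support of $q*\check q$. Convex hulls of supports add under convolution [10, Theorem 4.3.3]. Therefore $h_1=h_2$.

Suppose that $m\ge2$ is the first index at which the measures $Q_m$ differ, and let $\Delta$ be their difference. Choose $e$ so that Lemma 3 applies and $e\cdot y$ has a unique maximiser on the support of $q$. By domination, the measures

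$$L_\pm^{-1}\int e^{\pm\lambda e\cdot y}\Delta(dy,\cdot)$$

converge along a subsequence to signed measures $\Delta^\pm$ with bounded densities with respect to $q^{\otimes(m-1)}$.

Take the difference of the two expressions for $\hat W_{m+1}$, and likewise for $\hat W_{m+2}$. Evaluate them at $(i\lambda e,k,-\sum k_j-i\lambda e)$ for arbitrary real $k$. Divide by $L_+L_-M$ and $L_+L_-M^2$ respectively.

In the limit, only the partitions with one block $\Delta$ and one or two singletons survive. By Lemma 3 their parents sit at $0,v$ or at $0,v,2v$, and $\Delta$ may occupy any of these positions. Cancelling a common phase and inverting the Fourier transform gives

$$\langle\Delta^-\rangle_0+\langle\Delta^+\rangle_v=0,\qquad\langle\Delta\rangle_v+\langle q\rangle_v\big(\langle\Delta^-\rangle_0+\langle\Delta^+\rangle_{2v}\big)=0$$

for all continuous $\phi$. Translating these identities and combining them,

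$$\langle\Delta\rangle_0=\langle q\rangle_0\,\langle\Delta^++\Delta^-\rangle_0. \tag{6.2}$$

Differentiate (6.2) with respect to $\phi$ in the direction $e^{\lambda e\cdot y}/L_+$, and let $\lambda\to\infty$ along a further subsequence. For some polynomial $G$ in $\phi$,

$$\langle q\rangle_0\,G=-\langle\Delta^-\rangle_0=\langle\Delta^+\rangle_v.$$

The right hand side depends only on the values of $\phi$ on $v+\operatorname{supp}q$. Since $e\cdot v>0$, there is a continuous $\chi$ that vanishes on this set and has $\int\chi\,dq>0$.

Replace $\phi$ by $\phi+\tau\chi$. The right hand side is constant in $\tau$, whereas $\langle q\rangle_0$ has degree one. Hence $G=0$. Then $\Delta^\pm=0$, and $\Delta=0$ by (6.2), a contradiction.

Thus all the $Q_m$ agree. Since $N\ge1$, they determine $\beta=\sum_mQ_m((\mathbb R^d)^m)/m!$ and the cluster distribution. □

### 6.2 Example: a counter with dead time

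Feed a Poisson process of rate $\lambda$ on the line to a counter that is blocked for a time $R$ after each registration. In equilibrium, the registered points form a renewal process whose gaps are $R$ plus an exponential variable. This is the hard core process of activity $\lambda e^{\lambda R}$.

Attach to each registered point the cluster consisting of the point itself and the arrivals lost during its dead time. These clusters are i.i.d., bounded and non-empty, and their union is the original Poisson process. That process also arises from Poisson parents with one daughter each. Here $q=\delta_0$, so the domination condition in (II) fails, and with it the conclusion of Theorem 2.

Now delete each daughter with probability $1/2$. The observed pattern is still Poisson. The distribution of an only child becomes a mixture of $\delta_0$ and the uniform distribution on $(0,R)$, so domination holds, but clusters may be empty.

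Thus neither domination nor non-emptiness can be dropped from Theorem 2 in general. The examples also show that Theorem 1 does not extend to arbitrarily dependent siblings.

To conclude, note that our proofs use moments of all orders and give no rates. How accurately the parameters can be estimated from a bounded window is not addressed here.
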